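# Asymptotic confidence intervals for extreme quantiles of mixing sequences without an extremal index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a confidence interval for a quantile of order $\beta_n\sim c/n$ from $n$ strongly mixing observations whose common continuous distribution lies in a maximum domain of attraction. The extreme value index is arbitrary and no second-order condition is used. Exceedances may form clusters, whose sizes are assumed tight but need not have a limit law. The interval is built on one observation per block, selected among the $m$ largest. Its length has the same order as in the independent case, and its limiting coverage error has an explicit bound which tends to zero as $m$ grows. For stationary data, this error is zero whenever the frequencies of the cluster sizes above $m$ converge, even if there is no extremal index. Conversely, if infinitely many sizes are exempt from convergence, no interval with length of this order is asymptotically exact over the whole model at a confidence level above $1/2$, whatever positive bounds are imposed on the mixing coefficients.

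**Keywords:** Extreme quantile; confidence interval; clusters of extremes; extremal index.

## 1 Introduction

Let $X_1,X_2,\dots$ be random variables with the same continuous distribution function $F$. Write $\bar F=1-F$ and $Q(\beta)=\inf\{x:\bar F(x)\le\beta\}$. We assume that $F$ lies in a maximum domain of attraction: for some $\xi\in\mathbb R$, some positive function $a$ and every $t>0$,
$$
\lim_{\beta\to0}\frac{Q(t\beta)-Q(\beta)}{a(1/\beta)}=K_\xi(1/t),\qquad K_\xi(u):=\int_1^u s^{\xi-1}ds. \tag{1}
$$
Throughout, $n\beta_n\to c\in(0,\infty)$ and $\gamma\in(0,1)$. We look for an interval whose two bounds each miss $Q(\beta_n)$ with limiting probability $(1-\gamma)/2$, and whose length is $O_{\mathbb P}(a(n))$, the scale on which the largest observations fluctuate.

For independent data, Gardes, Maistre and Podgorny [6, Theorem 1] obtain such an interval by multiplying two extreme order statistics by extrapolation factors. The factors must be estimated at a prescribed rate, which they verify under a second-order condition when $\xi>-1/2$. Their calibration depends on independence. For a stationary sequence with extremal index $\theta$, the upper bound built on the sample maximum has limiting coverage $1-\{(1-\gamma)/2\}^\theta$, even with the true factor. For $\gamma=.95$ and $\theta=1/2$, this is $.84$ instead of $.975$.

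Several other methods are available. Müller and Wang [13] work with the joint limit law of a fixed number of top order statistics. Drees [5] derives Gaussian intervals for absolutely regular series, under a bias condition and the convergence of the tail covariances. Bertail et al. [2] and Doukhan et al. [4] estimate limit laws of extremes by subsampling. The closest work is that of Chernozhukov and Fernández-Val [3], whose self-normalized statistic avoids the estimation of $a(n)$. They assume geometric mixing and no clustering, and conjecture that their subsampling method extends to other cases where the rates are preserved and limit distributions exist.

All these methods need the dependence between extremes to settle to a limit as the level increases. Mixing does not imply this, and it cannot be checked at level $1/n$, where only a few exceedances are observed. Here we dispense with such a limit.

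* For every strongly mixing sequence with tight cluster sizes that satisfies (1), stationary or not, we bound the limiting coverage error of an interval indexed by an integer $m$ (Theorem 1). The bound tends to zero as $m\to\infty$. For stationary data it is zero if the frequencies of the cluster sizes above $m$ converge, however the smaller clusters behave.
* For $\gamma>1/2$, no method can remove the restriction to finitely many unconstrained sizes while keeping exact coverage and length $O_{\mathbb P}(a(n))$ under (1) (Theorem 2 and Corollary 2).

For independent data, Theorem 1 gives the conclusion of [6, Theorem 1] for every $\xi$ and with no rate condition. That special case rests on the self-normalization of [3]. The new elements are the selection of observations within blocks, the error bound and the converse.

Section 2 defines the interval and states its coverage. Its two calibration parameters are estimated in Section 3. The converse is the subject of Section 4, and Section 5 contains the proofs.

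## 2 Construction of the confidence interval

The strong mixing coefficient $\alpha(j)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $t$, $A\in\sigma(X_i,i\le t)$ and $B\in\sigma(X_i,i\ge t+j)$. Let
$$
N_{t,\ell}(p):=\#\{i: t<i\le t+\ell,\ X_i>Q(p)\},
$$
which has mean $\ell p$. For an integer $m\ge1$, put
$$
\underline\theta_m:=\liminf_{x\to0}\liminf_{\ell\to\infty}\inf_t\frac{\mathbb E\min\{N_{t,\ell}(x/\ell),m\}}{x},
$$
and define $\overline\theta_m$ likewise with upper limits and a supremum. These numbers lie in $[0,1]$. They bound the proportion of exceedances that remain when each cluster is cut down to at most $m$ members. For $m=1$ they correspond to the lower and upper extremal indices of Leadbetter [11]. Tightness of the cluster sizes means the following.

**(TC)** $\underline\theta_m\to1$ as $m\to\infty$.

A sufficient condition, similar to one in [5], is that for some summable nonnegative sequence $(\varepsilon_j)$ and all $t,j,u$,
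$$
\mathbb P(X_t>u,X_{t+j}>u)\le\bar F(u)^2+\varepsilon_j\bar F(u). \tag{2}
$$
Indeed, $(N-m)_+\le N(N-1)/m$ then gives $1-\underline\theta_m\le 2\sum_j\varepsilon_j/m$.

Since $\min(N,M)\le M\min(N,1)$, condition (TC) makes every $\underline\theta_m$ positive. Hence
$$
\Delta_m:=\ln(\overline\theta_m/\underline\theta_m)\le-\ln\underline\theta_m
$$
is finite and tends to $0$ as $m\to\infty$.

Cut the sample into $b_n$ consecutive blocks of length $r_n=\lfloor n/b_n\rfloor$. We require that, for some integers $l_n\ge1$,
$$
b_n\to\infty,\qquad l_n/r_n\to0,\qquad b_n\alpha(l_n)\to0. \tag{3}
$$
For any strongly mixing sequence, (3) holds if $b_n$ grows slowly enough. The choice $b_n=\lfloor\ln^2n\rfloor$ works for all polynomial mixing rates, and $b_n=\lfloor\sqrt n\rfloor$ for all geometric ones.

Draw ranks $J_1,\dots,J_{b_n}$ uniformly from $\{1,\dots,m\}$, independently of each other and of the data. For a stationary sequence, one may instead take the deterministic ranks $1,\dots,m,1,\dots,m,\dots$. Let $Z_i$ be the $J_i$-th largest observation of block $i$, ties being counted with multiplicity. Write $Z_{(1)}\ge Z_{(2)}\ge\cdots$ for the ordered values.

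To see the purpose of this selection, let $N_i(p)$ be the number of exceedances of $Q(p)$ in block $i$. With random ranks,
$$
\mathbb P(Z_i>Q(p))=\mathbb P(N_i(p)\ge J_i)=\frac1m\,\mathbb E\min\{N_i(p),m\}. \tag{4}
$$
If clusters have at most $m$ members, the right-hand side is close to $r_np/m$, whatever their law. Each block supplies a single value, so the selected extremes are also approximately Poisson. Block maxima have the second property but not the first.

Fix integers $1\le j_1<j_2$, and let $\Gamma_j$ be the partial sums of independent standard exponential variables. For $v>0$ and $\tau\in(0,1)$, let $t_\tau(\xi,v)$ be defined by
$$
\mathbb P\left(\frac{K_\xi(\Gamma_{j_2}/v)}{K_\xi(\Gamma_{j_2}/\Gamma_{j_1})}\le t_\tau(\xi,v)\right)=\tau. \tag{5}
$$
This ratio is a version of the self-normalized limit in [3]. Its law has no atom and its support is an interval, so $t_\tau(\xi,v)$ is unique and continuous in $(\xi,v)$.

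**Definition 1** *Given estimators $\widehat\xi_n$ and $\widehat\theta_n>0$, let*
$$
B_n(\tau):=Z_{(j_2)}+t_\tau\big(\widehat\xi_n,\ n\beta_n\widehat\theta_n/m\big)\,\big(Z_{(j_1)}-Z_{(j_2)}\big).
$$
*The confidence interval is $\mathrm{CI}_m(\gamma,\beta_n):=[L_n,R_n]$, where $L_n=B_n((1-\gamma)/2)$ and $R_n=B_n((1+\gamma)/2)$.*

No rate is asked of the estimators. We only need that, for some deterministic sequence $(\vartheta_n)$ whose limit points all lie in $[\underline\theta_m,\overline\theta_m]$,
$$
\widehat\xi_n\xrightarrow{\mathbb P}\xi,\qquad\widehat\theta_n-\vartheta_n\xrightarrow{\mathbb P}0. \tag{6}
$$
Section 3 provides such estimators with no further assumption on the data.

**Theorem 1** *Assume (1), (TC), (3) and (6), and let $n\beta_n\to c>0$. Then $R_n-L_n=O_{\mathbb P}(a(n))$. Moreover, if $p_n$ denotes either $\mathbb P(L_n\le Q(\beta_n))$ or $\mathbb P(R_n\ge Q(\beta_n))$, then*
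$$
\limsup_{n\to\infty}\left|p_n-\frac{1+\gamma}2\right|\le\left(j_1+\sqrt{\frac{j_2}{2\pi}}\right)\Delta_m .
$$

The constant does not depend on $\xi$, $c$, $\gamma$ or $m$. The cost of a large $m$ is that only about one exceedance in $m$ is selected.

For a stationary sequence and $s\ge2$, define
$$
\overline\pi_s:=\limsup_{x\to0}\limsup_{\ell\to\infty}\frac{s\,\mathbb P(N_{0,\ell}(x/\ell)=s)}x,
$$
and define $\underline\pi_s$ with lower limits. They bound the proportion of exceedances that belong to clusters of size $s$. We call the size $s$ *stable* if $\underline\pi_s=\overline\pi_s$.

**Corollary 1** *Under the assumptions of Theorem 1, both probabilities converge to $(1+\gamma)/2$ in each of the following cases.*

*i) Clusters have asymptotically at most $m$ members, that is, $\underline\theta_m=1$. This holds in particular if $\alpha(m)=0$.*

*ii) The sequence is stationary and every size $s>m$ is stable.*

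*iii) The sequence is stationary, it has an extremal index, and $m=1$.*

As an example, let independent standard Pareto shocks occur at each integer date. A shock with value in $\bigcup_j[(2j)!,(2j+1)!)$ is repeated once, after an independent geometric delay. Observe the largest shock at each date, transformed monotonically to have distribution $F$. This sequence is geometrically mixing. Its exceedances come in pairs along one sequence of levels and singly along another, so it has no extremal index. Keeping one date in $m$ does not remove the pairs, because the delays are unbounded. However, each shock produces at most two exceedances, so case i) applies with $m=2$.

## 3 Estimation of the calibration parameters

Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered sample and $(k_n)$ a sequence of integers. We take the estimator of Pickands [14], set to $0$ when it is undefined, and a variant of the blocks estimator of the extremal index (see Hsing [8]):
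$$
\widehat\xi_n:=\frac1{\ln2}\ln\frac{X_{n-k_n,n}-X_{n-2k_n,n}}{X_{n-2k_n,n}-X_{n-4k_n,n}},\qquad
\widehat\theta_n:=\frac m{k_n}\max\big(1,\#\{i:Z_i>X_{n-k_n,n}\}\big).
$$

**Proposition 1** *Assume (1), (TC) and (3). If $k_n\to\infty$ and $k_n/b_n\to0$, these estimators satisfy (6).*

The admissible tuning sequences thus depend only on a bound for the mixing rate, and not on $F$.

## 4 Limits of exact calibration

Since $\Delta_m\to0$, one might hope that a data-driven $m$, or a different method, would remove the error altogether. This is impossible if the length is to remain of order $a(n)$.

Fix $\xi\in\mathbb R$, a positive sequence $\rho_j\to0$ and a set $S\subset\{2,3,\dots\}$. Let $\mathcal P(S)$ be the class of stationary laws with continuous margin such that

* condition (1) holds with index $\xi$, and (TC) holds;
* $\alpha(j)\le\rho_j$ for all $j\ge1$;
* every size $s\ge2$ outside $S$ is stable.

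A law is *finitely dependent* if $\alpha(j)=0$ for some $j$. In this section, $I_n$ is any interval computed from $X_1,\dots,X_n$ and an independent randomization. It may depend on $\xi$, $(\rho_j)$ and $S$.

**Theorem 2** *Let $S$ be infinite, $\gamma\in(1/2,1)$ and $n\beta_n\to c>0$. Suppose that $\mathbb P(Q(\beta_n)\in I_n)\to\gamma$ under every finitely dependent law in $\mathcal P(S)$. Then $\mathcal P(S)$ contains a law with extremal index $1$ under which either the length of $I_n$ is not $O_{\mathbb P}(a(n))$, or*
$$
\liminf_{n\to\infty}\mathbb P(Q(\beta_n)\in I_n)\le1-\gamma .
$$

No uniformity over the class is assumed, and the failure occurs under one fixed law. Combining the two theorems gives a characterization.

**Corollary 2** *Let $\gamma\in(1/2,1)$ and $n\beta_n\to c>0$. There exist intervals with limiting coverage $\gamma$ and length $O_{\mathbb P}(a(n))$ under every law in $\mathcal P(S)$ if and only if $S$ is finite.*

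Each law involved in Theorem 2 has $\underline\theta_m=1$ for some $m$. Hence the integer $m$ in Corollary 1 i) cannot in general be selected from the data. Note that Theorem 2 concerns the first-order model (1); we claim no impossibility under a second-order condition.

The order $a(n)$ in Corollary 2 is sharp. Let $\omega_n\to\infty$, let $V$ be an independent uniform variable on $[-1,1]$, and put $D_n=Z_{(j_1)}-Z_{(j_2)}$. By Lemma 2 below and (1), both $D_n/a(n)$ and $(Q(\beta_n)-Z_{(j_2)})/D_n$ are $O_{\mathbb P}(1)$. The interval $Z_{(j_2)}+\omega_nD_n[V-\gamma,V+\gamma]$ therefore has length $O_{\mathbb P}(\omega_na(n))$ and limiting coverage $\gamma$ under (1), (TC) and (3) alone. Its coverage is decided by the added noise, which is why a requirement on the length is needed.

The proof of Theorem 2 hides probability mass in rare large clusters, in the spirit of Bahadur and Savage [1] and Hoeffding [7]. Condition (TC) allows only a small amount to be hidden. We amplify the effect by analytic continuation, a tool used by Linnik [12] in the study of similar tests.

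## 5 Proofs

### 5.1 Preliminary results

The variables $\bar F(X_t)$ are uniform, and $X_t=Q(\bar F(X_t))$ almost surely. By monotonicity, (1) holds locally uniformly in $t$. We often use the identity
$$
K_\xi(uv)-K_\xi(u)=u^\xi K_\xi(v). \tag{7}
$$

Lemmas 1 to 3 assume (TC) and (3), and use the classical separation of blocks (see [9]). Note that $r_n\to\infty$, so $b_nr_n/n\to1$. Remove the last $l_n$ observations of each block, and mark with a prime the quantities computed on these trimmed blocks. Then
$$
\mathbb E\{N_i(p)-N_i'(p)\}=l_np=o(r_np). \tag{8}
$$
If $W_i\in[0,1]$ is a function of $J_i$ and of the trimmed block $i$, then for every set $I$ of blocks,
$$
\Big|\mathbb E\prod_{i\in I}W_i-\prod_{i\in I}\mathbb EW_i\Big|\le4b_n\alpha(l_n)\to0. \tag{9}
$$
To see this, condition on the ranks and iterate Ibragimov's inequality [10]: two variables bounded by $1$ have covariance at most four times their mixing coefficient, in absolute value.

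Call a sequence $(y_n)$ *admissible* if $\liminf y_n>0$ and $y_n/b_n\to0$.

**Lemma 1** *For every integer $M\ge1$ and every admissible $(y_n)$, all limit points of*
$$
\frac1{y_n}\sum_{i=1}^{b_n}\mathbb E\min\{N_i(y_n/n),M\}
$$
*lie in $[\underline\theta_M,\overline\theta_M]$.*

**Proof.** Put $p=y_n/n$, so that $r_np\to0$, and write $N_i=N_i(p)$. Fix $0<x<\liminf y_n$. Let $q=\lfloor x/(r_np)\rfloor$ and $\ell=qr_n$. Then $\ell\to\infty$ and $\ell p\to x$. Form $\lfloor b_n/q\rfloor$ groups of $q$ consecutive blocks. The blocks left over contribute at most $x$ to the sum.

Choose any group $I$ for each $n$, say the one covering the dates $t+1,\dots,t+\ell$. Let $T=\sum_{i\in I}N_i'$, and let $T^*=\sum_{i\in I}N_i^*$, where the $N_i^*$ are independent and distributed as the $N_i'$. Both sums have mean at most $x$. By (9), their generating functions differ by $o(1)$ on $[0,1]$. Tightness then gives
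$$
\mathbb E\min(T,M)-\mathbb E\min(T^*,M)\to0.
$$
Moreover,
$$
0\le\sum_{i\in I}\min(N_i^*,M)-\min(T^*,M)\le\sum_{i\ne j}N_i^*N_j^*,
$$
and the last sum has mean at most $x^2$. Finally, $\mathbb E|T-N_{t,\ell}(x/\ell)|\to0$ by (8) and $\ell p\to x$. Therefore, uniformly over the groups,
$$
\Big|\sum_{i\in I}\mathbb E\min(N_i,M)-\mathbb E\min\{N_{t,\ell}(x/\ell),M\}\Big|\le x^2+o(1).
$$
The number of groups, multiplied by $x/y_n$, lies between $1-x/y_n+o(1)$ and $1+o(1)$. Sum over the groups, let $n\to\infty$, and then let $x\to0$. $\square$

Define
$$
\Lambda_n(y):=\sum_{i=1}^{b_n}\mathbb P(Z_i>Q(y/n)),\qquad\underline\kappa:=\underline\theta_m/m,\qquad\overline\kappa:=\overline\theta_m/m.
$$
The function $\Lambda_n$ is nondecreasing and $1$-Lipschitz, since the $Z_i$ are a subfamily of the observations. By (4) and Lemma 1,
$$
\text{all limit points of }\Lambda_n(y_n)/y_n\text{ lie in }[\underline\kappa,\overline\kappa] \tag{10}
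$$
for every admissible $(y_n)$. This also holds for stationary data with deterministic ranks, because each rank is used $(1+o(1))b_n/m$ times.

**Lemma 2** *Every subsequence has a further subsequence along which $(n\bar F(Z_{(j_1)}),n\bar F(Z_{(j_2)}))$ converges in distribution to a pair $(Y_1,Y_2)$. This pair can be constructed so that, almost surely,*
$$
Y_1<Y_2\qquad\text{and}\qquad\Gamma_{j_i}/\overline\kappa\le Y_i\le\Gamma_{j_i}/\underline\kappa,\quad i=1,2.
$$

**Proof.** By the Arzelà–Ascoli theorem, we may assume that $\Lambda_n$ converges locally uniformly to a continuous function $\Lambda$. By (10), $\underline\kappa y\le\Lambda(y)\le\overline\kappa y$.

Let $\varphi\ge0$ be continuous on $[0,\infty)$ with support in $[0,y]$. We have $\varphi(n\bar F(Z_i))=\varphi(n\bar F(Z_i'))$ unless a removed observation of block $i$ satisfies $n\bar F(X_t)\le y$. The probabilities of these exceptions sum to at most $yl_n/r_n$. The numbers $e_i=1-\mathbb E\exp\{-\varphi(n\bar F(Z_i'))\}$ thus satisfy
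$$
\max_ie_i\le y/b_n\to0,\qquad\sum_ie_i\to\int(1-e^{-\varphi})\,d\Lambda.
$$
By (9),
$$
\mathbb E\exp\Big\{-\sum_i\varphi(n\bar F(Z_i))\Big\}=\prod_i(1-e_i)+o(1)\to\exp\Big\{-\int(1-e^{-\varphi})\,d\Lambda\Big\}.
$$
The points $n\bar F(Z_i)$ hence converge to a Poisson process on $[0,\infty)$ with mean function $\Lambda$. Its ordered points can be represented as $\Lambda^{\leftarrow}(\Gamma_j)$, and they are distinct because $\Lambda$ is continuous. $\square$

**Lemma 3** *If $(y_n)$ is admissible and $y_n\to\infty$, then*
$$
\frac{N_{0,n}(y_n/n)}{y_n}\xrightarrow{\mathbb P}1,\qquad
\frac{\#\{i:Z_i>Q(y_n/n)\}-\Lambda_n(y_n)}{y_n}\xrightarrow{\mathbb P}0.
$$

**Proof.** Fix $M\ge1$. Let $V_i$ be either $\min\{N_i'(y_n/n),M\}$ or $\mathbf 1\{N_i'(y_n/n)\ge J_i\}$. The variable $\bar V=\sum_iV_i/y_n$ has mean $\mu_n\le1$. If the $V_i$ were independent, its variance would be at most $M/y_n$. So (9) gives $\mathbb Ee^{-s\bar V}-e^{-s\mu_n}\to0$ for all $s\ge0$, whence $\bar V-\mu_n\to0$ in probability.

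With the second choice of $V_i$, this and (8) prove the second assertion. With the first choice, $N_{0,n}(y_n/n)/y_n-\bar V$ is nonnegative and has mean $1-\mu_n$. By Lemma 1 and (8), $\limsup(1-\mu_n)\le1-\underline\theta_M$. Markov's inequality and (TC) give the first assertion on letting $M\to\infty$. $\square$

We now introduce the processes needed for Theorem 2. A *profile* is a family $f=(f_s)_{s\ge1}$ of nonnegative functions on $\mathbb R$. Consider a Poisson process of shocks $(i,y,s)$, with intensity $f_s(y)e^{-y}dy$ for each $i\in\mathbb Z$ and $s\ge1$. Such a shock has height $y$ and size $s$, and it covers the dates $i,\dots,i+s-1$. Let $\zeta_t$ be the largest height among the shocks covering $t$, and put
$$
X_t:=\psi(\zeta_t),\qquad\psi(y):=K_\xi(e^y).
$$
This sequence is stationary, and
$$
\mathbb P(\zeta_t\le y)=e^{-H(y)},\qquad H(y):=\int_y^\infty w(v)e^{-v}dv,\qquad w:=\sum_ssf_s.
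$$
Define $z_n$ by $\exp(-e^{-z_n})=1-\beta_n$, so that $ne^{-z_n}\to c$.

For $d\ne0$ and $\epsilon\in(0,1/2]$, the *tent* with height $d$ and slope $\epsilon$ is
$$
g(v):=d\,(1-\epsilon|v-d|/|d|)_+.
$$
Its support $W$ is a compact interval containing $0$, and $g(d)=d$. The function $h:=(1-g')e^g-1$ is bounded, exceeds $-1$ and vanishes outside $W$. Write $h=h^+-h^-$. For $s\in S$, fix $\eta=\eta(g,s)>0$ such that
$$
\eta\|h\|_\infty\le\tfrac14\min(2^{-s},\rho_1,\dots,\rho_s). \tag{11}
$$

Start from the profile $f_1=1$, $f_s=0$ for $s\ge2$. We modify it on pairwise disjoint *windows* $z_n+W\subset(0,\infty)$, which are finite in number or tend to infinity. Each window has its own tent, and the modification is of one of two kinds.

* A *marginal modification* at $n$ sets $f_1(z_n+v)=1+h(v)$ for $v\in W$.
* A *cluster modification* at $n$, with size $s\in S$ and parameter $\lambda\in[0,\eta]^2$, sets
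$$
f_1(z_n+v)=1-h_\lambda(v),\qquad f_s(z_n+v)=h_\lambda(v)/s,\qquad h_\lambda:=\lambda_1h^++\lambda_2h^-.
$$

Cluster modifications leave $w$ unchanged. If $G$ is the sum of the translated tents $g(\cdot-z_n)$ of the marginal modifications, we therefore have
$$
H(y)=e^{-y+G(y)}. \tag{12}
$$

Suppose that all windows of a profile lie below some $A\ge z_n$, and that any number of windows are added in $(A,\infty)$. By (12), $Q(\beta_n)$ is unchanged. Under either profile, the mean number of shocks above $A$ that cover one of the dates $1,\dots,n$ is at most $ne^{-A}$. Coupling the lower shocks shows that
$$
\text{the law of }(X_1,\dots,X_n)\text{ changes by at most }2ne^{-A}\text{ in total variation.} \tag{13}
$$

**Lemma 4** *Suppose that the marginal modifications are finite in number, or that their slopes tend to $0$. Then the law of $(X_t)$ is in $\mathcal P(S)$, and $a(n)\sim c^\xi e^{\xi q_n}$, where $\psi(q_n)=Q(\beta_n)$. The law is finitely dependent if the sizes used are bounded. It has extremal index $1$ if $f_1(y)/w(y)\to1$ as $y\to\infty$.*

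**Proof.** Since $G'\to0$, (12) shows that $e^{\zeta_t}$ has a regularly varying tail with index $-1$. Its upper quantile function $Q_0$ is therefore regularly varying at $0$ with index $-1$. As $Q=K_\xi\circ Q_0$, identity (7) gives (1) with $a(n)=Q_0(1/n)^\xi\sim c^\xi e^{\xi q_n}$.

The mean number of shocks above $y$ that cover both $t$ and $t+j$ is
$$
H_j(y)=\sum_{s>j}(s-j)\int_y^\infty f_s(v)e^{-v}dv.
$$
By (11), $H_j(-\infty)\le\rho_j/4$ and $H_j\le2^{-j}H$. Outside an event of probability at most $H_j(-\infty)$, the sequence $(X_i)_{i\ge t+j}$ coincides with the one built from the shocks starting after $t$. The latter is independent of $(X_i)_{i\le t}$. Thus $\alpha(j)\le2H_j(-\infty)\le\rho_j$, and $\alpha(j)=0$ if no size exceeds $j$.

The covariance of $\mathbf 1\{\zeta_t>y\}$ and $\mathbf 1\{\zeta_{t+j}>y\}$ is
$$
e^{-2H}(e^{H_j}-1)\le H_je^{-H}\le2^{-j}(1-e^{-H}),
$$
all functions being evaluated at $y$. So (2) holds, and hence (TC).

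Now let $\psi(y)=Q(x/\ell)$, so that $\ell H(y)\to x$ as $\ell\to\infty$. The number of shocks above $y$ that meet $\{1,\dots,\ell\}$ is Poisson, with mean between $\ell\int_y^\infty f_1(v)e^{-v}dv$ and $\ell H(y)$. If $f_1/w\to1$, this mean tends to $x$, so the extremal index is $1$.

In all cases, the probability of two or more such shocks is at most $x^2+o(1)$. The probability that one of them covers date $1$ or date $\ell$ is $o(1)$. Outside these events, $N_{0,\ell}(x/\ell)\in\{0,1\}\cup S$. Thus $\overline\pi_s=0$ for every $s\ge2$ outside $S$. $\square$

Write $\mathbb P_{f,n}$ for the law obtained by adding to $f$ a marginal modification at $n$, and $\mathbb P_{f,n,\lambda}$ for the law obtained by adding a cluster modification instead.

**Lemma 5** *Let $S$ be infinite, and fix a tent $g$ and $\varepsilon>0$. For every large enough $s\in S$, there is $\delta>0$ with the following property. Let $f$ have finitely many windows, and let $n\ge s$ be such that $ne^{-z_n}\le2c$ and $z_n+W$ lies above $0$ and above these windows. Then, for every event $E$ determined by $X_1,\dots,X_n$ and an independent randomization,*
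$$
\sup_{\lambda\in[0,\eta]^2}|\mathbb P_{f,n,\lambda}(E)-\gamma|\le\delta\quad\Longrightarrow\quad|\mathbb P_{f,n}(E)-\gamma|\le\varepsilon.
$$

**Proof.** Let $\mathcal X$ be the set of possible shocks of size $1$ or $s$, with height in $z_n+W$, that meet $\{1,\dots,n\}$. Denote by $\nu_\lambda$ and $\nu^*$ the intensities on $\mathcal X$ under $\mathbb P_{f,n,\lambda}$ and $\mathbb P_{f,n}$.

The other shocks meeting $\{1,\dots,n\}$ have the same law in all these cases. Integrate them out, together with the randomization. The two probabilities of $E$ are then $\Psi(\nu_\lambda)$ and $\Psi(\nu^*)$, where
$$
\Psi(\nu):=e^{-\nu(\mathcal X)}\sum_{k\ge0}\frac1{k!}\int\varphi_k\,d\nu^{\otimes k}
$$
for fixed functions $\varphi_k:\mathcal X^k\to[0,1]$.

This formula makes sense for finite complex measures. If $\nu$ and $\nu'$ have total variation norm at most $R$, termwise estimates give
$$
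|\Psi(\nu)|\le e^{2R},\qquad|\Psi(\nu)-\Psi(\nu')|\le2e^{2R}\|\nu-\nu'\|. \tag{14}
$$

The map $\lambda\mapsto\nu_\lambda$ is affine, so it extends to $\mathbb C^2$. Shocks in $\mathcal X$ have $n$ possible starting dates for size $1$, and $n+s-1\le2n$ for size $s$. Put
$$
C:=8c\,(1+\|h\|_\infty)\int_We^{-v}dv,
$$
which does not depend on $f$, $n$ or $s$. Then $\|\nu_\lambda\|\le C(1+|\lambda|)$, where $|\lambda|$ is the maximum norm.

At $\lambda^*=(-1,1)$ we have $h_{\lambda^*}=-h$. The part of $\nu_{\lambda^*}$ carried by size $1$ is therefore $\nu^*$, and the remaining part has norm at most $C/s$. By (14),
$$
|\Psi(\nu_{\lambda^*})-\Psi(\nu^*)|\le2Ce^{4C}/s\le\varepsilon/2
$$
for large $s$. Fix such an $s\in S$, which also fixes $\eta$.

The function $\lambda\mapsto\Psi(\nu_\lambda)$ belongs to the family $\mathcal H$ of entire functions on $\mathbb C^2$ bounded in modulus by $e^{2C(1+|\lambda|)}$. We claim that, for some $\delta>0$, every $u\in\mathcal H$ with $|u-\gamma|\le\delta$ on $[0,\eta]^2$ satisfies $|u(\lambda^*)-\gamma|\le\varepsilon/2$. Otherwise, Montel's theorem would give an entire function equal to $\gamma$ on $[0,\eta]^2$ but not at $\lambda^*$. This contradicts the identity theorem, applied to each variable in turn. Since $\delta$ depends only on $C$, $\eta$, $\gamma$ and $\varepsilon$, the lemma follows. $\square$

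### 5.2 Proofs of main results

#### 5.2.1 Proof of Theorem 1

Fix $\tau\in(0,1)$. It suffices to argue along a subsequence on which Lemma 2 applies and $\vartheta_n/m\to\kappa\in[\underline\kappa,\overline\kappa]$. By (6), the critical value in $B_n(\tau)$ converges in probability to $t=t_\tau(\xi,\kappa c)$. By (1) and (7),
$$
\frac{B_n(\tau)-Q(\beta_n)}{a(n)}\xrightarrow{d}Y_2^{-\xi}D,\qquad D:=tK_\xi(Y_2/Y_1)-K_\xi(Y_2/c). \tag{15}
$$
This proves the assertion on the length.

Put
$$
\Phi(u,v):=tK_\xi(e^u)-K_\xi(e^v),\qquad A_1:=\ln\frac{\Gamma_{j_2}}{\Gamma_{j_1}},\qquad A_2:=\ln\frac{\Gamma_{j_2}}{\kappa c}.
$$
The variables $A_1$ and $A_2$ are independent, and $\mathbb P(\Phi(A_1,A_2)\ge0)=\tau$ by (5). By Lemma 2,
$$
|\ln(Y_2/Y_1)-A_1|\le\Delta_m,\qquad|\ln(Y_2/c)-A_2|\le\Delta_m.
$$
The function $\Phi$ is monotone in $u$ and strictly decreasing in $v$. With $\sigma$ the sign of $t$, it follows that
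$$
\Phi(A_1-\sigma\Delta_m,A_2+\Delta_m)\le D\le\Phi(A_1+\sigma\Delta_m,A_2-\Delta_m). \tag{16}
$$
Conditioning on $A_1$ shows that both bounds are almost surely nonzero.

The variable $A_1$ is a sum of independent exponential variables with rates $j_1,\dots,j_2-1$, so its density is at most $j_1$. The density of $A_2$ is at most
$$
\frac{j_2^{j_2}e^{-j_2}}{(j_2-1)!}\le\sqrt{\frac{j_2}{2\pi}}.
$$
When one argument of $\Phi$ is fixed, the set where $\Phi\ge0$ is a half-line, the whole line or empty. Shifting the other argument by $\Delta_m$ thus changes the probability of this set by at most $\Delta_m$ times the corresponding density bound. Shifting the two arguments in turn, we deduce from (16) that
$$
\tau-C_0\Delta_m\le\mathbb P(D>0)\le\mathbb P(D\ge0)\le\tau+C_0\Delta_m,\qquad C_0:=j_1+\sqrt{j_2/(2\pi)}.
$$
By (15) and the portmanteau theorem, all limit points of $\mathbb P(B_n(\tau)\ge Q(\beta_n))$ and of $\mathbb P(B_n(\tau)>Q(\beta_n))$ are within $C_0\Delta_m$ of $\tau$. It remains to take $\tau=(1\pm\gamma)/2$. $\square$

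#### 5.2.2 Proof of Corollary 1

We check that $\Delta_m=0$ in each case.

i) This is clear when $\underline\theta_m=1$. Suppose that $\alpha(m)=0$, and let $N=N_{t,\ell}(x/\ell)$. Then $(N-m)_+$ is at most the number of pairs of exceedances lying at least $m$ dates apart. Its mean is thus at most $x^2$, which gives $\underline\theta_m=1$.

ii) For $M>m$,
$$
\frac{\mathbb E\min(N,m)}x=1-\sum_{m<s\le2M}(s-m)\frac{\mathbb P(N=s)}x-R,\qquad0\le R\le\frac{2\,\mathbb E(N-M)_+}x.
$$
The sizes in the sum are stable, so $\overline\theta_m-\underline\theta_m\le2(1-\underline\theta_M)$. Let $M\to\infty$ and use (TC).

iii) If the extremal index is $\theta$, then $\mathbb P(N\ge1)\to1-e^{-\theta x}$. Hence $\underline\theta_1=\overline\theta_1=\theta$. $\square$

#### 5.2.3 Proof of Proposition 1

Every positive multiple of $(k_n)$ is admissible. By Lemma 3, for $j\in\{1,2,4\}$ and $\varepsilon\in(0,1)$, with probability tending to one,
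$$
Q((j+\varepsilon)k_n/n)\le X_{n-jk_n,n}\le Q((j-\varepsilon)k_n/n). \tag{17}
$$
Apply (1) with $\beta=2k_n/n$. The ratio of spacings in $\widehat\xi_n$ converges in probability to $-K_\xi(2)/K_\xi(1/2)=2^\xi$, so $\widehat\xi_n$ is consistent.

Next, combine (17) for $j=1$, the second part of Lemma 3 and the Lipschitz property of $\Lambda_n$. This gives $\widehat\theta_n-\vartheta_n\to0$ in probability, with $\vartheta_n=m\Lambda_n(k_n)/k_n$. By (10), the limit points of $(\vartheta_n)$ lie in $[\underline\theta_m,\overline\theta_m]$. $\square$

#### 5.2.4 Proof of Theorem 2

We build a profile in stages $i=2,3,\dots$. At each moment we have a profile $f$ with finitely many windows and a barrier $A>0$ above them. All later windows are placed above the barrier, and the barrier never decreases. We start from the unmodified profile.

At stage $i$, choose $d_i$ with $|K_\xi(e^{-d_i})|\ge i$. This is possible because $K_\xi$ is unbounded on $(0,\infty)$ for every $\xi$. Take the tent with height $d_i$ and slope $1/i$, and let $W_i$ be its support. Lemma 5 with $\varepsilon=1/i$ provides a size $s_i\ge i$ in $S$ and numbers $\eta_i,\delta_i>0$.

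*First step.* Call $n$ *available* if it exceeds all sample sizes used so far and $z_n+W_i\subset(A,\infty)$. For such an $n$, (12) gives $Q(\beta_n)=\psi(z_n)$ under $\mathbb P_{f,n,\lambda}$. Suppose that some available $n$ and some $\lambda\in[0,\eta_i]^2$ satisfy
$$
|\mathbb P_{f,n,\lambda}(\psi(z_n)\in I_n)-\gamma|>\delta_i.
$$
Then add this cluster modification to $f$, and raise the barrier above the new window so that $2ne^{-A}\le\delta_i/2$. Repeat for as long as possible.

This step ends after finitely many repetitions. Otherwise, the limiting profile would have bounded sizes and finitely many marginal modifications. By Lemma 4, it would define a finitely dependent law in $\mathcal P(S)$. By (13), the coverage error under this law would exceed $\delta_i/2$ for infinitely many $n$, contrary to the assumption.

*Second step.* The premise of Lemma 5 now holds for every large $n$, with $E=\{\psi(z_n)\in I_n\}$. Choose such an available $n_i$ and add the marginal modification at $n_i$. Under the new profile,
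$$
\mathbb P(\psi(z_{n_i})\in I_{n_i})\ge\gamma-1/i.
$$
Raise the barrier above the new window so that $2n_ie^{-A}\le1/i$. This completes stage $i$.

Let $\mathbb P^*$ be the law defined by the profile obtained after all stages. The slopes of its tents tend to $0$. Each stage adds finitely many windows and $s_i\to\infty$, so (11) gives $f_1/w\to1$. By Lemma 4, $\mathbb P^*$ belongs to $\mathcal P(S)$ and has extremal index $1$. By (13),
$$
\mathbb P^*(\psi(z_{n_i})\in I_{n_i})\ge\gamma-2/i. \tag{18}
$$

On the other hand, (12) gives $H(z_{n_i}+d_i)=e^{-z_{n_i}}$. The true quantile is therefore $Q(\beta_{n_i})=\psi(q_{n_i})$ with $q_{n_i}=z_{n_i}+d_i$. By (7) and Lemma 4,
$$
\frac{|\psi(z_{n_i})-Q(\beta_{n_i})|}{a(n_i)}=\frac{e^{\xi q_{n_i}}}{a(n_i)}\,|K_\xi(e^{-d_i})|\to\infty.
$$
If the length of $I_n$ is $O_{\mathbb P}(a(n))$ under $\mathbb P^*$, the probability that $I_{n_i}$ contains both points tends to $0$. With (18), this yields
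$$
\limsup_{i\to\infty}\mathbb P^*(Q(\beta_{n_i})\in I_{n_i})\le1-\gamma.\qquad\square
$$

#### 5.2.5 Proof of Corollary 2

If $S$ is infinite, apply Theorem 2 and note that $1-\gamma<\gamma$.

If $S$ is finite, take $m=\max(S\cup\{1\})$ and, for large $n$,
$$
l_n=\lfloor\sqrt n\rfloor,\qquad b_n=\big\lfloor\min(n^{1/4},\rho_{l_n}^{-1/2})\big\rfloor,\qquad k_n=\lfloor\sqrt{b_n}\rfloor.
$$
Then (3) holds throughout $\mathcal P(S)$. By Proposition 1, Theorem 1 and Corollary 1 ii), the interval $\mathrm{CI}_m(\gamma,\beta_n)$ has the required properties. With deterministic ranks, it uses no randomization. $\square$
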